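\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{What unmatched data are worth in high-dimensional binary regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary regression with known links, based on $m$ matched pairs and on $k$ further populations whose covariates and responses are sampled separately. All populations share a regression vector in the unit ball of $\R^p$ with at most $s$ nonzero coordinates. We determine the smallest minimax mean squared error that can be reached when the links, covariate distributions and sample sizes of the unmatched populations are chosen freely, but in advance. For a regular matched link, isotropic matched covariates with bounded fourth moments, $2s<p$ and $s\le p^{1-\eta}$ with fixed $\eta>0$, it is of order $\min(1,\Delta/m)$, where $\Delta=(s-k)\log p$ for $k<s$, $\Delta=\log\{es/(k-s+1)\}$ for $s\le k<2s$, and $\Delta=0$ for $k\ge 2s$. Without sparsity, $\Delta=(p-k)_+$. For fixed $s>k$, Gaussian covariates, a smooth link, weak signals and $\log p=o(\sqrt m)$, we also find the constant: the best possible gain in root mean squared error over the matched sample tends to $\sqrt{s/(s-k)}$. Finally, under mild regularity conditions, any $(1+\eta)s$ populations with randomly shifted covariates and polynomial sample sizes give, with high probability, a risk of order at most $1/(\eta m)$, free of $s$ and $p$. The lower bounds rest on estimates for the metric entropy of the fibers of continuous maps.
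\end{abstract}

\section{Introduction}

In binary regression, a response $Y\in\{0,1\}$ depends on a covariate $X\in\R^p$ through $\Pb(Y=1\mid X)=H(\beta^\top X)$. Matched pairs $(X,Y)$ can be expensive. It is often much easier to obtain, for a region or an institution, one large sample of covariates and a separate large sample of responses. Such an unmatched sample estimates a single number, the average of the success probability over the population. This number depends on $\beta$, and one would like to know how much matched data it can replace.

\citet{BC2} took up this question for one unmatched population, whose link and covariate distribution may differ from the matched ones. They maximize a pooled likelihood and prove asymptotic normality when $p$ is fixed and the two sample sizes are proportional. The asymptotic covariance matrix is that of the matched maximum likelihood estimator, reduced by a matrix of rank at most one. Their work follows the study of unmatched linear regression in \citet{AB} and \citet{BC1}. It describes one estimator, for one population, in the limit of a large matched sample. It leaves open what the best estimator can do with the best populations when the matched sample is small compared with the dimension.

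The same data structure appears in the combination of micro and macro data \citep{IL}, in ecological inference, where a small individual-level sample is used to resolve what the aggregates leave undetermined \citep{Wakefield}, and in learning from label proportions \citep{Quad}. For sparse linear models, \citet{BGK} and \citet{Schur} give conditions under which aggregated or unpaired data from several groups determine $\beta$ on their own. Minimax rates for sparse generalized linear models with matched data alone can be found in \citet{AG}. We know of no minimax theory for the combined experiment in high dimension.

The difficulty is geometric. With unlimited samples, $k$ unmatched populations reveal the value at $\beta$ of a continuous map $\pi:\R^p\to[0,1]^k$, and the matched sample has to locate $\beta$ within a fiber of $\pi$. Since the populations are arbitrary, $\pi$ may oscillate on the scale of the estimation error, so it cannot be linearized. Counting the possible outcomes of the unmatched samples gives bounds that deteriorate as these samples grow. One has to show that every continuous map has a fiber that is statistically hard. The Borsuk--Ulam theorem gives two distant points in a fiber, as in the theory of nonlinear widths \citep{DHM,KNU}, and the waist inequality of \citet{Gromov} gives a fiber whose neighborhoods have large volume. Closest to what we need is the recent waist inequality for covering numbers of \citet{HOST}, developed for the theory of mean dimension. Our problem calls for Euclidean entropy bounds on the set of sparse vectors that keep the factor $\log p$ and remain sharp when $s-k=1$. We prove these directly.

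\paragraph{Our contributions.} Suppose that $\norm\beta\le1$, that $\beta$ has at most $s$ nonzero coordinates, and that the matched link and covariates satisfy the regularity and isotropy conditions (A1) and (A2) below. First, we find the order of the minimax risk, optimized over all choices of $k$ unmatched populations and of their sample sizes (Theorem~\ref{thm:rate}). The result holds for every $m$ and $k$, provided that either $2s<p$ and $s\le p^{1-\eta}$, or $s=p$. In the sparse case there are two thresholds. Below $k=s$, the rate is that of a problem with $s-k$ unknown coefficients. From $k=s$ on, it no longer depends on $p$, but matched pairs remain indispensable until $k=2s$. Second, for fixed $s>k$, Gaussian covariates, a smooth link, $\norm\beta\le m^{-1/4}$ and $\log p=o(\sqrt m)$, we compute the risk to first order (Theorem~\ref{thm:gain}). In this regime an optimally chosen unmatched population is worth exactly one nonzero coefficient. The upper bounds in these two theorems use specially constructed populations and put no limit on their sample size. Third, we show that the drop in the risk beyond $k=s$ needs neither. It occurs with polynomial sample sizes for any $(1+\eta)s$ regular populations whose covariates are shifted at random (Theorem~\ref{thm:shift}).

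\paragraph{Organization of the paper.} Section~\ref{sec:prelim} describes the experiment and reduces the minimax risk to the geometry of fibers. Section~\ref{sec:rate} bounds the size of the fibers and derives the minimax rate and the statistical gain. Section~\ref{sec:shift} treats randomly shifted populations, and Section~\ref{sec:concl} discusses what remains open. The longer proofs are in the appendices.

\section{Preliminaries and assumptions}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean norm, $\norm\beta_0$ for the number of nonzero coordinates, and $\one_T$ for the indicator vector of $T\subseteq\{1,\dots,p\}$. For $1\le s\le p$, let
\[
\Theta_s=\{\beta\in\R^p:\ \norm\beta_0\le s,\ \norm\beta\le1\}.
\]
The matched sample consists of $m$ independent copies of $(X,Y)$, where $\Pb(Y=1\mid X)=H(\beta^\top X)$. The $i$th unmatched population, $1\le i\le k$, is given by a continuous link $\tH_i:\R\to[0,1]$ and a probability measure $P_i$ on $\R^p$. From it we observe $n$ covariates with distribution $P_i$ and $n$ Bernoulli responses with success probability
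\[
\pi_i(\beta)=\int\tH_i(\beta^\top x)\,dP_i(x).
\]
All these observations are independent of each other and of the matched sample. We call $\cD=(\tH_i,P_i)_{i\le k}$ a \emph{design}. The map $\pi=(\pi_1,\dots,\pi_k)$ takes values in $\cC=[0,1]^k$, and is continuous by dominated convergence. The setting of \citet{BC2} is $k=1$. For $\Theta\subseteq\R^p$, define
\[
R_{m,n}(\cD,\Theta)=\inf_{\hb}\sup_{\beta\in\Theta}\E_\beta\norm{\hb-\beta}^2,
\qquad
R^\ast_m(k,\Theta)=\inf_{\cD}\inf_{n\ge1}R_{m,n}(\cD,\Theta).
\]
The estimator may use the design, and the design may depend on $m$, $s$ and $p$. Thus $R_m^\ast(k,\Theta)$ is the best that any $k$ unmatched populations can achieve, and $R^\ast_m(0,\Theta)$ is the minimax risk of the matched sample. We make the following assumptions, with a constant $K\ge1$.
\begin{itemize}
\item (A1): $H:\R\to(0,1)$ is continuously differentiable, and $0<H'\le K$.
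\item (A2): $\E(v^\top X)^2=\norm v^2$ and $\E(v^\top X)^4\le K\norm v^4$ for all $v\in\R^p$.
\end{itemize}
Assumption (A1) holds for every bi-log-concave distribution function with values in $(0,1)$ \citep[Theorem 1]{DKW}, and so for the logit and probit links. Assumption (A2) holds for standard Gaussian covariates, with or without an intercept. Unless we say otherwise, $c$ and $C$ denote positive constants that depend only on $H$ and $K$. For $b,b'$ in the unit ball,
\begin{equation}\label{eq:equiv}
c\norm{b-b'}^2\le\E\{H(b^\top X)-H(b'^\top X)\}^2\le K^2\norm{b-b'}^2 .
\end{equation}
Indeed, by the Cauchy--Schwarz and Chebyshev inequalities, the event that $|b^\top X|$ or $|b'^\top X|$ exceeds $3\sqrt K$ carries at most half of $\E\{(b-b')^\top X\}^2$. On its complement we use that $H'$ is bounded below on compact sets.

\subsection{From fibers to risk bounds}

Call a set \emph{separated} if its points are at mutual distances at least $1/2$. Let $N_k$ be the largest integer such that every continuous map $\Theta_s\to\cC$ has a fiber containing a separated set of $N_k$ points.

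\begin{lemma}\label{lem:lower}
Under (A1) and (A2), $R_m^\ast(k,\Theta_s)\ge c\min\{1,m^{-1}\log N_k\}$. This remains true if the estimator is told the exact value of $\pi(\beta)$.
\end{lemma}

\begin{proof}
We may assume that $N=N_k\ge2$. Put $K_0=K^2/\{H(0)(1-H(0))\}$ and $\rho^2=\min\{1,\log N/(4K_0m)\}$. The definition of $N_k$, applied to $b\mapsto\pi(\rho b)$, gives $\beta_1,\dots,\beta_N\in\rho\Theta_s$ at mutual distances at least $\rho/2$, with a common value of $\pi$. Let $\Pb_0$ be the law under which the matched sample has parameter $0$ and the unmatched data have the law common to these points. By \eqref{eq:equiv}, the likelihood ratio $\Lambda_a=d\Pb_{\beta_a}/d\Pb_0$ satisfies $\E_0\Lambda_a^2\le(1+K_0\rho^2)^m\le N^{1/4}$. If $\beta_{\hat a}$ is the point nearest to $\hb$, the Cauchy--Schwarz inequality gives
\[
\frac1N\sum_{a=1}^N\E_0\big[\Lambda_a1_{\{\hat a=a\}}\big]\le\big(N^{1/4}N^{-1}\big)^{1/2}<\frac45 .
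\]
Since $\hat a\ne a$ implies $\norm{\hb-\beta_a}\ge\rho/4$, the maximal risk is at least $\rho^2/80$.
\end{proof}

In the other direction, small fibers lead to good estimators. The estimator below uses the unmatched data to form a confidence set, and then applies least squares to the matched data over a net of this set, in the manner of \citet{Birge}.

\begin{lemma}\label{lem:upper}
Assume (A1) and (A2), let the links $\tH_i$ be nondecreasing, and let $\nu,\delta>0$. Suppose that every subset of $\Theta_s$ whose image under $\pi$ has $\ell_\infty$-diameter at most $\nu$ lies within distance $\delta$ of a union of at most $N$ affine subspaces of dimension at most $D$. Then there is an estimator, which does not use knowledge of $P_1,\dots,P_k$, such that
\[
\sup_{\beta\in\Theta_s}\E_\beta\norm{\hb-\beta}^2\le C\Big\{\frac{D+\log N}{m}+\delta^2+\frac k\nu\sqrt{\frac pn}\Big\}.
\]
\end{lemma}

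The proof is in Appendix~\ref{app:upper}.

\section{The minimax rate and the statistical gain}\label{sec:rate}

\subsection{Large fibers cannot be avoided}

The following lemma replaces the search for a large fiber by the construction of a continuous map in the opposite direction. A similar gluing of fibers by a partition of unity is used in \citet[Lemma 9]{KNU}.

\begin{lemma}\label{lem:fixed}
Let $\Sigma\subset\R^p$ be compact and nonempty, and let $G:\Sigma\to\cC$ be continuous. Suppose that no fiber of $G$ contains a separated set of more than $N$ points. Then there are probability measures $\mu_t$, $t\in\cC$, on a common finite subset of $\Sigma$, with weights that are Lipschitz in $t$ and with the following property. For every continuous $\gamma:\cC\to\Sigma$ there is $t\in\cC$ such that
\begin{equation}\label{eq:fixed}
\mu_t\{\theta:\norm{\theta-\gamma(t)}<1/2\}\ge 1/N .
\end{equation}
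\end{lemma}

\begin{proof}
For $u\in\cC$, let $Z_u$ be a maximal separated subset of $G^{-1}(u)$, or any one-point subset of $\Sigma$ if this fiber is empty. Let $U_u$ be the open $1/2$-neighborhood of $Z_u$. Then $V_u=\cC\setminus G(\Sigma\setminus U_u)$ is a relatively open neighborhood of $u$, and $G^{-1}(V_u)\subseteq U_u$. Take a finite Lipschitz partition of unity $(\chi_u)$ subordinate to these neighborhoods, and let $\mu_t$ be the mixture of the uniform distributions on the sets $Z_u$ with weights $\chi_u(t)$. By Brouwer's theorem, $G(\gamma(t))=t$ for some $t$. For this $t$ we have $\gamma(t)\in U_u$ whenever $\chi_u(t)>0$, which gives \eqref{eq:fixed}.
\end{proof}

We therefore have to construct a continuous family of sparse vectors $\gamma(t)$ that avoids the mass of $\mu_t$ for all $t$. A random sparse vector does so for any given $t$. The next two lemmas turn such random choices into a continuous one.

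Fix $M\le p$ and disjoint blocks $B_1,\dots,B_M\subseteq\{1,\dots,p\}$, each of size $q=\lfloor p/M\rfloor$. A \emph{transversal} is a set consisting of one element of each block. For a mesh $h$ with $1/h\in\mathbb N$ and a node $u\in\cC\cap h\mathbb Z^k$, let $\psi_u(t)=\prod_{i\le k}(1-|t_i-u_i|/h)_+$. These functions form a partition of unity on $\cC$. We call $u$ \emph{active} at $t$ if $\psi_u(t)>0$. At most $2^k$ nodes are active at $t$, and each satisfies $\norm{t-u}_\infty<h$.

\begin{lemma}\label{lem:LLL}
For each node $u$, let some transversals be declared good for $u$. Suppose that, for each $u$, a uniformly random transversal fails to be good with probability at most $e^{-1}(2M)^{-k}$. Then one can choose a good transversal $T_u$ for every $u$ so that, for each $t\in\cC$, the transversals of the nodes active at $t$ have at least $M-k$ elements in common.
\end{lemma}

The condition does not involve $h$, so the mesh can be arbitrarily fine. The proof combines the shifted cubes of \citet{Ostrand} with the Lov\'asz local lemma. For $k<s$ and $j=s-k$, put
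\[
\Sigma_j=\big\{\theta\in[0,j^{-1/2}]^p:\ \norm\theta=1,\ \norm\theta_0\le s\big\}\subset\Theta_s .
\]

\begin{lemma}\label{lem:skel}
Let $j=s-k\ge1$. Let $O_1,\dots,O_p$ be relatively open subsets of $\cC$ such that every $t\in\cC$ belongs to at least $j$ of them. Then there is a continuous map $\gamma:\cC\to\Sigma_j$ such that $\gamma_i(t)=0$ whenever $t\notin O_i$.
\end{lemma}

\begin{prop}\label{prop:large}
There are universal constants $c_1,C_1>0$ for which the following statements hold.
\begin{enumerate}[(i)]
\item If $k<s$ and $p\ge C_1s\log(es)$, then $\displaystyle\log N_k\ge\frac{s-k}{4}\log\frac{p}{s\log(es)}$.
\item If $k<s\le p$, then $\log N_k\ge c_1(s-k)$.
\item If $s\le k<2s<p$, then $\displaystyle N_k\ge\max\Big\{2,\ \frac12\min\Big(\frac{s}{k-s+1},\frac p{3s}\Big)\Big\}$.
\end{enumerate}
\end{prop}

Part (i) is the main new estimate. Part (ii) is a waist inequality for the Euclidean sphere, of the same general kind as that of \citet{HOST}. Part (iii) is a consequence of the generalized van Kampen--Flores theorem. The proofs of Lemmas~\ref{lem:LLL} and~\ref{lem:skel} and of Proposition~\ref{prop:large} are in Appendix~\ref{app:large}.

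\subsection{Designs with small fibers}

Linear maps suffice to match these bounds. For $k>s$ a generic matrix works, by a theorem of \citet{BGM} on list decoding. For $k\le s$ we put the columns of a generic matrix on widely separated scales.

\begin{prop}\label{prop:small}
Let $k<p$ and $\delta>0$. There is a $k\times p$ matrix $A$ such that every fiber $\{\beta\in\Theta_s:A\beta=z\}$ has the following properties.
\begin{enumerate}[(i)]
\item If $k>s$, it contains at most $k/(k-s)$ points.
\item If $k\le s$, it lies within distance $\delta$ of a union of at most $(k+1)^3p^{s-k}$ affine subspaces of dimension at most $s-k+1$.
\item If $k\le s$, there is a set $J=J(z)$ with $|J|\le k$ such that the fiber lies within distance $\delta$ of the set of vectors having at most $s-k$ nonzero coordinates outside $J$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:small}. A matrix is turned into a design as follows.

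\begin{lemma}\label{lem:realize}
Assume (A1), and let $A$ have rows $a_1,\dots,a_k$. Suppose that, for each $z$, the fiber $\{\beta\in\Theta_s:A\beta=z\}$ lies within distance $\delta>0$ of a set $E_z$. Take $\tH_i=H$ and $P_i=\mathcal N(a_i,\sigma^2\Id)$. If $\sigma$ and $\nu$ are small enough, every subset of $\Theta_s$ whose image under $\pi$ has $\ell_\infty$-diameter at most $\nu$ lies within distance $2\delta$ of one of the sets $E_z$.
\end{lemma}

\begin{proof}
By compactness, each $z\in A\Theta_s$ has a neighborhood whose preimage in $\Theta_s$ lies within $2\delta$ of $E_z$. Let $\nu'$ be a Lebesgue number of this cover of $A\Theta_s$. We have $|\pi_i(\beta)-H(a_i^\top\beta)|\le K\sigma$, and $H'$ is bounded below on compact sets. Hence, for small $\sigma$ and $\nu$, the image under $A$ of a set as in the statement has diameter less than $\nu'$.
\end{proof}

\subsection{The minimax rate}

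\begin{theorem}\label{thm:rate}
Assume (A1) and (A2), and fix $\eta\in(0,1)$. If $2s<p$ and $s\le p^{1-\eta}$, let
\[
\Delta=\begin{cases}
(s-k)\log p, & 0\le k<s,\\[2pt]
\log\dfrac{es}{k-s+1}, & s\le k<2s,\\[6pt]
0, & k\ge2s .
\end{cases}
\]
If $s=p$, let $\Delta=(p-k)_+$. In both cases, for all $m\ge1$ and $k\ge0$,
\[
c_\eta\min\Big\{1,\frac\Delta m\Big\}\le R^\ast_m(k,\Theta_s)\le C\min\Big\{1,\frac\Delta m\Big\},
\]
where $c_\eta>0$ depends only on $H$, $K$ and $\eta$.
\end{theorem}

\begin{proof}
For the lower bound, by Lemma~\ref{lem:lower} it suffices to show that $\log N_k$ is at least $\Delta$ times a constant depending on $\eta$. For $s=p$ this is Proposition~\ref{prop:large}(ii). In the sparse case, suppose first that $k<s$. If $p$ exceeds a constant $p_0(\eta)$, then $p/(s\log(es))\ge\max(C_1,p^{\eta/2})$, and part (i) gives $\log N_k\ge\eta\Delta/8$. If $p\le p_0(\eta)$, we use part (ii). Suppose next that $s\le k<2s$, and put $w=s/(k-s+1)\in[1,p]$. Then $p/s\ge w^\eta$, so part (iii) gives $N_k\ge\max(2,w^\eta/6)$, which suffices.

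For the upper bound, the estimator $0$ has risk at most one. Suppose that for every $\delta>0$ there is a matrix with at most $k$ rows whose fibers lie within $\delta$ of unions of at most $N$ affine subspaces of dimension at most $D$. Apply Lemmas~\ref{lem:realize} and~\ref{lem:upper}, let $n\to\infty$, and then let $\delta\to0$. This gives $R^\ast_m(k,\Theta_s)\le C(D+\log N)/m$. For $s=p$, projection on $\min(k,p)$ coordinates has $N=1$ and $D=(p-k)_+$. For $k\ge2s$, a $2s\times p$ Vandermonde matrix is injective on $\Theta_s$, so that $N=1$ and $D=0$. For $s<k<2s$, Proposition~\ref{prop:small}(i) gives $D=0$ and $N\le4s/(k-s+1)$. For $k\le s$, part (ii) gives
\[
D+\log N\le s-k+1+3\log(k+1)+(s-k)\log p\le C\Delta .\qedhere
\]
\end{proof}

\begin{rem}
Under the conditions of the theorem, no $k\le s/2$ unmatched populations improve the rate of the matched sample, however large their samples are. In the sparse case, the number of matched pairs needed for a small fixed accuracy is of order $\log p$ at $k=s-1$, of order $\log(es)$ at $k=s$, and of constant order for $3s/2\le k<2s$.
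\end{rem}

\begin{rem}
Theorem~\ref{thm:rate} also gives the minimax rate for predicting the success probability $H(\beta^\top X)$ in $L_2(\Pb^X)$. This follows from \eqref{eq:equiv}, because replacing a predictor by the nearest function $H(b^\top\cdot)$ with $b\in\Theta_s$ at most doubles its error.
\end{rem}

\subsection{The statistical gain}

For weak signals the constant can be found as well. Let
\[
\cI_0=\frac{H'(0)^2}{H(0)(1-H(0))},\qquad\Theta_{s,m}=m^{-1/4}\Theta_s .
\]

\begin{theorem}\label{thm:gain}
Assume (A1), that $H'$ is Lipschitz, and that $X\sim\mathcal N(0,\Id)$. Fix integers $s>k\ge0$, and let $m,p\to\infty$ with $\log p=o(\sqrt m)$. Then
\[
R_m^\ast(k,\Theta_{s,m})=(1+o(1))\,\frac{2(s-k)\log p}{m\,\cI_0}.
\]
In particular, the largest gain that $k$ unmatched populations can give satisfies
\[
\Big\{\frac{R^\ast_m(0,\Theta_{s,m})}{R^\ast_m(k,\Theta_{s,m})}\Big\}^{1/2}\longrightarrow\sqrt{\frac s{s-k}} .
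\]
\end{theorem}

The proof is in Appendix~\ref{app:gain}. For $k=0$ we recover the familiar cost of $2\log p$ per nonzero coefficient \citep{DJHS}. The ratio is a minimax counterpart of the gains in \citet{BC2}. In this regime, for $s\ge2$, no estimator and no choice of their single unmatched population can improve the worst-case root mean squared error by an asymptotic factor larger than $\sqrt{s/(s-1)}$.

\section{The gain with randomly shifted populations}\label{sec:shift}

We now take the populations as given, apart from their locations. For $1\le i\le k$, let $W_i$ be a random vector in $\R^p$, and assume the following.
\begin{itemize}
\item (A3): $\tH_i$ is continuously differentiable with $K^{-1}e^{-Ku^2}\le\tH_i'(u)\le K$ for all $u\in\R$, and $\E(v^\top W_i)^2\le K\norm v^2$ for all $v\in\R^p$.
\end{itemize}
The logit and probit links qualify. Draw $a_1,\dots,a_k$ independently from $\mathcal N(0,\Id)$. Given these shifts, let $P_i$ be the distribution of $a_i+W_i$.

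\begin{theorem}\label{thm:shift}
Assume (A1)--(A3). Let $\eta\in(0,1]$, $p\ge2$, $1\le s\le p$ and $k\ge(1+\eta)s$. There is a constant $C'$, depending only on $K$ and $\eta$, such that if $n\ge(mp)^{C'}$, then with probability at least $1-2/p$ over the shifts,
\[
R_{m,n}(\cD,\Theta_s)\le\frac{C}{\eta m}.
\]
This bound is attained by an estimator that knows neither the shifts nor the distributions of the $W_i$.
\end{theorem}

The proof is in Appendix~\ref{app:shift}. Together with Theorem~\ref{thm:rate}, it gives a threshold at $k=s$ in the sparse range of that theorem. For fixed $\eta$, a small fixed accuracy requires of the order of $s\log p$ matched pairs if $k\le(1-\eta)s$. If $k\ge(1+\eta)s$ and the unmatched samples have size polynomial in $p$, a bounded number of matched pairs is enough.

\section{Conclusions, discussion and future work}\label{sec:concl}

The lower bound in Theorem~\ref{thm:rate} uses only that the law of the auxiliary data depends on $\beta$ through $k$ continuous functions. It therefore also applies to categorical unmatched responses under any continuous model, with $k$ equal to the total number of free cell probabilities. Several questions remain.

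\paragraph{Intermediate sparsity.} For $p^{1-o(1)}\le s<p$ and $k<s$, our arguments place $\Delta$ between constant multiples of $s-k$ and $(s-k)\log p$, but do not determine it in general.

\paragraph{Sample size and computation.} The design for $k\le s$ is severely ill-conditioned, and we have no useful bound on the sample size it needs. The exponent $C'$ in Theorem~\ref{thm:shift} has not been optimized, and the estimator of Lemma~\ref{lem:upper} is not computationally efficient.

\paragraph{Sequential designs.} Our lower bounds concern the worst $\beta$ for a design that is fixed in advance. They do not cover populations chosen sequentially, or a risk averaged over a random design before the supremum is taken. For general continuous measurements, both changes make a large difference \citep{KNU}.

\appendix

\section{Proof of the upper risk bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
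Let $\bar Y\in\cC$ be the vector of unmatched success proportions. Let $\widehat\pi$ be defined as $\pi$, with each $P_i$ replaced by its empirical distribution, and put
\[
\widehat\Theta=\{b\in\Theta_s:\norm{\widehat\pi(b)-\bar Y}_\infty<\nu/4\},\qquad
\epsilon^2=\frac{D+\log N}m+16\delta^2 .
\]
Run through a fixed dense sequence in $\Theta_s$, and keep each point that lies in $\widehat\Theta$ and is farther than $\epsilon$ from the points already kept. As $\widehat\Theta$ is relatively open, this gives a finite $\epsilon$-net $\mathcal N$ of $\widehat\Theta$. Let $\hb$ minimize $\sum_{a\le m}\{Y_a-H(b^\top X_a)\}^2$ over $b\in\mathcal N$, and let $\hb=0$ if $\mathcal N$ is empty.

Since $\tH_i(b^\top x)=\int_0^1 1_{\{\tH_i(b^\top x)>u\}}du$ is an average of indicators of half-spaces, the standard bound for Vapnik--Chervonenkis classes gives $\E\sup_b|\widehat\pi_i(b)-\pi_i(b)|\le C\sqrt{p/n}$. By Markov's inequality, outside an event of probability at most $Ck\sqrt{p/n}/\nu$, both $\sup_b\norm{\widehat\pi(b)-\pi(b)}_\infty$ and $\norm{\bar Y-\pi(\beta)}_\infty$ are less than $\nu/8$. The loss is at most $4$ on the exceptional event. Condition on unmatched data outside it. Then $\beta\in\widehat\Theta$, and $\pi(\widehat\Theta)$ has diameter at most $\nu$.

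If $D+\log N=0$, then $\mathcal N$ is a single point within $\epsilon$ of $\beta$, and we are done. Otherwise $m\epsilon^2\ge D+\log N\ge\log2$. Project each point of $\mathcal N$ on the nearest of the $N$ subspaces. Projections on the same subspace are at least $\epsilon/2$ apart. Hence at most $N(1+4u)^D$ points of $\mathcal N$ lie within $u\epsilon$ of $\beta$.

Choose $b^\ast\in\mathcal N$ with $\norm{b^\ast-\beta}\le\epsilon$. Let $b\in\mathcal N$ and $r=\norm{b-\beta}\ge u_0\epsilon$, where $u_0$ is a large constant. By \eqref{eq:equiv}, the variable
\[
V=\{Y-H(b^\top X)\}^2-\{Y-H(b^{\ast\top}X)\}^2
\]
satisfies $|V|\le1$, $\E V\ge cr^2$ and $\E V^2\le Cr^2$. Bernstein's inequality gives $\Pb(\hb=b)\le e^{-cmr^2}$. After enlarging $u_0$, we obtain for $u\ge u_0$
\[
\Pb\big(u\epsilon<\norm{\hb-\beta}\le2u\epsilon\big)\le N(1+8u)^De^{-cm\epsilon^2u^2}\le e^{-c'u^2},
\]
with $c'=c(\log 2)/2$. Summing over dyadic $u$ bounds the conditional risk by $C\epsilon^2$.
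\end{proof}

\section{Proofs for large fibers}\label{app:large}

\begin{proof}[Proof of Lemma~\ref{lem:LLL}]
For $1\le\ell\le M$ and $v\in\mathbb Z^k$, let $\xi_{\ell,v}$ be independent, with $\xi_{\ell,v}$ uniform on $B_\ell$. For a node $u$, define
\[
v_\ell(u)=\Big(\Big\lfloor\frac{u_i/h+\ell}{M}\Big\rfloor\Big)_{i\le k},\qquad T_u=\{\xi_{\ell,v_\ell(u)}:1\le\ell\le M\}.
\]
Each $T_u$ is a uniform transversal. It shares no variable with $T_{u'}$ if $\norm{u-u'}_\infty\ge Mh$. Thus the event that $T_u$ is not good is independent of the collection of all but at most $(2M)^k-1$ of the other such events. The Lov\'asz local lemma \citep[Chapter 5]{AS} states that events of probability at most $1/\{e(d+1)\}$, each independent of the collection of all but $d$ of the others, can all be avoided. So some realization makes every $T_u$ good.

Among the nodes active at $t$, the integer $u_i/h$ takes at most two consecutive values. These give different $i$th coordinates of $v_\ell(u)$ for only one $\ell\in\{1,\dots,M\}$. Hence, for all but $k$ values of $\ell$, the active nodes have the same $v_\ell(u)$.
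\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skel}]
The sets $\bigcap_{i\in T}O_i$ with $|T|=j$ cover $\cC$. Let $(\chi_T)$ be a subordinate Lipschitz partition of unity. Then $x(t)=\sum_T\chi_T(t)\one_T$ maps $\cC$ into the polytope
\[
\mathcal P=\Big\{x\in[0,1]^p:\sum_ix_i=j\Big\},
\]
and $x_i(t)=0$ for $t\notin O_i$. The image of $x$ is compact and has Hausdorff dimension at most $k$.

We push the image into the $k$-skeleton of $\mathcal P$ by radial projections, as in \citet{FF}. Suppose that it lies in the union of the faces of dimension $d>k$. In each such face, choose a relative interior point outside the image, and project the face from this point onto its relative boundary. These maps fix the lower-dimensional faces and are locally Lipschitz away from the chosen points. The new map is therefore continuous, and its image is again compact and of dimension at most $k$. No point leaves a face that contains it, so zero coordinates remain zero. After finitely many steps, $x(t)$ lies in a face of dimension at most $k$ for every $t$.

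A point of such a face has at most $k+1$ coordinates in $(0,1)$. If it has any, then at most $j-1$ of its coordinates equal one. In all cases $\norm{x(t)}_0\le j+k=s$. Put $\gamma_i(t)=\sqrt{x_i(t)/j}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $G:\Theta_s\to\cC$ be continuous, and let $N$ be the largest size of a separated subset of one of its fibers. We bound $N$ from below.

\medskip\noindent\emph{Part (i).} Let $j=s-k$, and apply Lemma~\ref{lem:fixed} to the restriction of $G$ to $\Sigma_j$. Take $M=\lceil C_0s\log(es)\rceil$, with a universal constant $C_0$ so large that
\begin{equation}\label{eq:M}
M\ge2s\qquad\text{and}\qquad 2e^{-M/64}\le e^{-1}(2M)^{-k}.
\end{equation}
If $C_1$ is large, then $q=\lfloor p/M\rfloor\ge2$. For $y\in[0,1]^p$, define
\[
\Phi_t(y)=\int q^{\,j\sum_i\theta_i^2y_i}\,d\mu_t(\theta).
\]
This function is convex and coordinatewise nondecreasing in $y$, and continuous in $t$. For $\theta\in\Sigma_j$ we have $j\theta_i^2\in[0,1]$, and so $q^{j\theta_i^2}\le1+qj\theta_i^2$. A uniform transversal $T$ therefore satisfies
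\[
\E\,\Phi_t(\one_T)\le\int\prod_{\ell=1}^M\Big(1+j\sum_{i\in B_\ell}\theta_i^2\Big)d\mu_t(\theta)\le e^j .
\]
Hence $\Phi_t(\one_T)\le2e^j$ with probability at least $1/2$.

This probability is too small for Lemma~\ref{lem:LLL}, so we allow some deletions. Call $T$ good for the node $u$ if it has a subset $T'$ with $|T'|\ge7M/8$ and $\Phi_u(\one_{T'})\le2e^j$. By monotonicity, $T$ is good as soon as it differs in at most $M/8$ blocks from a transversal $\widetilde T$ with $\Phi_u(\one_{\widetilde T})\le2e^j$. In a product of $M$ probability spaces, the bounded differences inequality shows that the Hamming distance to a set of measure at least $1/2$ exceeds $x$ with probability at most $2e^{-x^2/M}$. Thus $T$ fails to be good with probability at most $2e^{-M/64}$, and Lemma~\ref{lem:LLL} applies by \eqref{eq:M}.

Let $T'_u\subseteq T_u$ be the resulting sets, and put $y(t)=\sum_u\psi_u(t)\one_{T'_u}$. If $h$ is small enough, then $\Phi_t(\one_{T'_u})\le3e^j$ whenever $u$ is active at $t$. By convexity,
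\begin{equation}\label{eq:Phi}
\Phi_t(y(t))\le3e^j\qquad\text{for all }t\in\cC .
\end{equation}
Let $S$ be the set of elements common to the transversals $T_u$ of the nodes active at $t$. Then $|S|\ge M-k$ and $\sum_{i\in S}(1-y_i(t))\le M/8$. So at least $M-k-M/4\ge j$ coordinates of $y(t)$ exceed $1/2$. Apply Lemma~\ref{lem:skel} with $O_i=\{t:y_i(t)>1/2\}$ to obtain $\gamma$.

If $\theta\in\Sigma_j$ and $\norm{\theta-\gamma(t)}<1/2$, the coordinates outside the support of $\gamma(t)$ carry less than $1/4$ of $\norm\theta^2=1$. Therefore $\sum_i\theta_i^2y_i(t)\ge3/8$. At a point $t$ where \eqref{eq:fixed} holds, \eqref{eq:Phi} gives $q^{3j/8}/N\le3e^j$, whence
\[
\log N\ge j\Big(\frac38\log q-1-\log3\Big).
\]
Since $q\ge p/(4C_0s\log(es))$, the claim follows if $C_1$ is large enough.

\medskip\noindent\emph{Part (ii).} Restrict $G$ to the unit sphere $\Sigma$ of the first $s$ coordinates, and work in $\R^s$. Put $d=s-k$ and $b=\lfloor d/4000\rfloor$. The Borsuk--Ulam theorem gives $N\ge2$, which suffices if $b=0$. Let $b\ge1$, and take $\mu_t$ from Lemma~\ref{lem:fixed}. We construct orthonormal vectors $f_1(t),\dots,f_b(t)$, Lipschitz in $t$, such that
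\begin{equation}\label{eq:weights}
w_\ell(t,\theta)=\prod_{a\le\ell}\big(1+d\langle\theta,f_a(t)\rangle^2\big)
\quad\text{satisfies}\quad\int w_\ell(t,\theta)\,d\mu_t(\theta)\le9^\ell
\end{equation}
for all $t$ and $0\le\ell\le b$.

Suppose that $f_1,\dots,f_\ell$ have been constructed and $\ell<b$. Let $\Pi_t$ be the projection on their orthogonal complement. Put
\[
Q_t=\frac{\int w_\ell\,\theta\theta^\top d\mu_t}{\int w_\ell\,d\mu_t},\qquad
S_t=\Big[\Pi_t\Big(\frac8d\,\Id-Q_t\Big)\Pi_t\Big]_+ ,
\]
where $[\cdot]_+$ is the positive part of a symmetric matrix. The map $t\mapsto S_t$ is Lipschitz. Since $Q_t$ is positive semidefinite with trace one, at most $d/4$ eigenvalues of $\Pi_tQ_t\Pi_t$ exceed $4/d$. As $s-\ell-d/4>k$, the matrix $S_t$ has at least $k+1$ eigenvalues that are at least $4/d$.

For $v$ uniform in the unit ball, it follows that $\Pb(\norm{S_tv}\le\epsilon)=O(\epsilon^{k+1})$ as $\epsilon\to0$, uniformly in $t$. Cover $\cC$ by $O(\epsilon^{-k})$ balls of radius $\epsilon$ and use the Lipschitz property. The probability that $S_tv=0$ for some $t$ is then $O(\epsilon)$, and hence zero. Fix a $v$ for which this does not happen, and put $f_{\ell+1}(t)=S_tv/\norm{S_tv}$. This unit vector is Lipschitz in $t$, lies in the range of $\Pi_t$, and satisfies $f_{\ell+1}^\top Q_tf_{\ell+1}\le8/d$. This proves \eqref{eq:weights} for $\ell+1$.

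Let $\gamma=b^{-1/2}\sum_{a\le b}f_a$. If $\norm{\theta-\gamma(t)}<1/2$, then $\sum_a(\langle\theta,f_a(t)\rangle-b^{-1/2})^2<1/4$. So at least $b/2$ of these inner products are at least $b^{-1/2}/4$, and $w_b(t,\theta)\ge(d/(16b))^{b/2}$. Now \eqref{eq:fixed} and \eqref{eq:weights} give $N\ge(d/(1296b))^{b/2}\ge e^{b/2}$.

\medskip\noindent\emph{Part (iii).} Let $z$ range over the unit sphere of $\{z\in\R^{2s+1}:\sum_iz_i=0\}$, which has dimension $2s-1\ge k$. Subtract the median of the coordinates of $z$ from each coordinate, and call the resulting nonzero vector $\tilde z$. Let $b(z)=\tilde z_+/\norm{\tilde z}$, where the positive part is taken coordinatewise. Then $b$ is a continuous map into $\Theta_s$, and $\norm{b(z)-b(-z)}=1$. The Borsuk--Ulam theorem, applied to $G\circ b$, gives $N\ge2$.

For the other bound we use the generalized van Kampen--Flores theorem of Sarkaria and Volovikov, in the form of \citet[Theorem 6.3]{BFZ}. It says the following. Let $r\ge2$ be a prime power, $k\ge1$, $p-1\ge(r-1)(k+2)$ and $s-1\ge(r-1)k/r$. Then for every continuous map from the simplex with $p$ vertices to $\R^k$, there are $r$ pairwise disjoint faces, each with at most $s$ vertices, whose images have a common point.

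Let $w=\min\{s/(k-s+1),p/(3s)\}$. We may assume that $w\ge2$. A power of two $r\in(w/2,w]$ satisfies both conditions, because $r(k-s+1)\le s\le k$ and $k+2\le3s$. Apply the theorem to a continuous extension of $x\mapsto G(\sqrt{x_1},\dots,\sqrt{x_p})$ from the faces with at most $s$ vertices to the whole simplex. We obtain $r$ orthonormal vectors in one fiber of $G$.
\end{proof}

\section{Proof for small fibers}\label{app:small}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
The case $k=0$ is trivial. For $1\le k<p$, Theorem 1.12 of \citet{BGM}, applied to a generic real matrix, gives a $k\times p$ matrix $A_0$ with two properties. All its $k\times k$ minors are nonzero. Moreover, for every $L\ge1$, distinct vectors $x_0,\dots,x_L$ with the same image under $A_0$ satisfy $\sum_a\norm{x_a}_0>Lk$. Consequently, for $r<k$,
\begin{equation}\label{eq:list}
\text{each equation }A_0x=z\text{ has at most }k/(k-r)\text{ solutions with }\norm x_0\le r .
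\end{equation}
This proves (i). From now on $k\le s$, and the constants in $O(\cdot)$ depend only on $A_0$.

We first note a stable form of \eqref{eq:list} for $r=k-1$. Fix $k+1$ supports of size $k-1$, and consider the linear map $(x_0,\dots,x_k)\mapsto(A_0(x_a-x_0))_{a\le k}$ on tuples with these supports. On its kernel, two of the $x_a$ coincide. The distance from a tuple to the kernel is at most a constant times the norm of its image, and there are finitely many choices of supports. Hence, among any $k+1$ vectors with $\norm x_0\le k-1$ and $\norm{A_0x-z}\le\nu$, two are at distance $O(\nu)$. It follows that
\begin{equation}\label{eq:stable}
\text{any set of such vectors lies within }O(\nu)\text{ of at most }k\text{ of its members.}
\end{equation}

Let $\Gamma=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^p)$ and $A=A_0\Gamma$, with $\epsilon$ small. Let $\mathcal F$ be the finite set of linear forms on $\R^k$ given by the rows of the inverses of the $k\times k$ submatrices of $A_0$. For $z\in\R^k$, define
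\[
J=\{i\le p:\ \epsilon^{i+1/2}\le|f(z)|\le2\epsilon^i\text{ for some }f\in\mathcal F\}.
\]
We claim that $|J|\le k$. Otherwise, take $i_0<\dots<i_k$ in $J$, with associated forms $f_0,\dots,f_k$. These forms are linearly dependent, so some $f_a$ is a combination of $f_{a+1},\dots,f_k$. The coefficients are $O(1)$ because $\mathcal F$ is finite. Thus $\epsilon^{i_a+1/2}=O(\epsilon^{i_a+1})$, which is false for small $\epsilon$.

Let $\beta\in\Theta_s$ satisfy $A\beta=z$. Choose a set $S$ of size $s$ that contains its support, let $B$ consist of the $k$ smallest elements of $S$, and let $i_B=\max B$. The coordinates in $S\setminus B$ contribute $O(\epsilon^{i_B+1})$ to $z$. Inverting the submatrix of $A_0$ with columns in $B$, we find for each $i\in B$ a form $f\in\mathcal F$ with
\[
\epsilon^{-i}f(z)=\beta_i+O(\epsilon).
\]
The right side is at most $2$ in absolute value. By the definition of $J$,
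\begin{equation}\label{eq:negl}
\beta_i=O(\sqrt\epsilon)\qquad\text{for all }i\in B\setminus J .
\end{equation}
Since $|S\setminus B|=s-k$, this proves (iii) for small $\epsilon$.

For (ii), let $i^\ast$ be the largest element of $(B\cap J)\setminus\{i_B\}$, and let $i^\ast=0$ if there is none. Let $\beta'$ be the restriction of $\beta$ to the indices $i\le i^\ast$. Then $\norm{\beta'}_0\le k-1$ and $\norm{A_0\Gamma\beta'-z}=O(\epsilon^{i^\ast+1})$. Fix $z$ and $i^\ast$, and apply \eqref{eq:stable} to the vectors $\Gamma\beta'$ that arise in this way. They are supported in $\{1,\dots,i^\ast\}$, where $\Gamma^{-1}$ has norm at most $\epsilon^{-i^\ast}$. So the vectors $\beta'$ lie within $O(\epsilon)$ of at most $k$ points.

By \eqref{eq:negl}, all coordinates of $\beta-\beta'$ are $O(\sqrt\epsilon)$, except those in $S\setminus B$ and, if $i_B\in J$, the coordinate $i_B$. There are at most $k+1$ choices of $i^\ast$, $k$ choices of the point near $\beta'$, $k+1$ choices of $\{i_B\}\cap J$, and $p^{s-k}$ choices of $S\setminus B$. Each combination determines an affine subspace of dimension at most $s-k+1$. The fiber lies within $O(\sqrt\epsilon)$ of their union.
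\end{proof}

\section{Proof of the exact gain}\label{app:gain}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Put $j=s-k$ and fix $\epsilon\in(0,1)$. In this proof, constants may also depend on $s$ and $\epsilon$.

\medskip\noindent\emph{Lower bound.} Let $\tau^2=2(1-\epsilon)\log p/(m\cI_0)$, so that $\tau=o(m^{-1/4})$. Fix a design, a sample size $n$ and an estimator. None of the $o(1)$ terms below depends on these. We only use parameters in cubes $[0,\tau]^T$ with $|T|=s$, extended by zero, and these cubes eventually lie in $\Theta_{s,m}$. Projecting on a ball, we may assume that $\norm\hb^2\le s\tau^2$.

Let $\E_{\beta,t}$ denote expectation when the matched sample has parameter $\beta$ and the unmatched responses have success probabilities $t\in\cC$. Put
\[
g_t(i,\beta)=\frac{\E_{\beta,t}\hb_i^2}{s\tau^2}.
\]
Then $\sum_ig_t(i,\beta)\le1$ and $|g_t(i,\beta)-g_{t'}(i,\beta)|\le nk\norm{t-t'}_\infty$.

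Choose an integer $r$ with $(1-\epsilon)(1+s/r^2)\le1-3\epsilon/4$, and use $M=s$ blocks. Call a transversal $T$ good for the node $u$ if
\[
g_u(i,b)\le p^{\epsilon/4-1}\qquad\text{for all }i\in T\text{ and all }b\in\{0,\tau/r,2\tau/r,\dots,\tau\}^{T\setminus\{i\}} .
\]
For given $b$, at most $p^{1-\epsilon/4}$ indices $i$ violate this inequality. The elements of a uniform transversal are independent, so it fails to be good with probability at most $s(r+1)^{s-1}p^{1-\epsilon/4}/q\to0$. Hence Lemma~\ref{lem:LLL} applies for large $p$.

Let $T$ be good for $u$, let $\beta\in[0,\tau]^T$ and let $i\in T$. Obtain $b$ from $\beta$ by setting the $i$th coordinate to zero and rounding the others to the grid. Then
\[
\frac{m\cI_0}2\norm{\beta-b}^2\le\Big(1-\frac{3\epsilon}4\Big)\log p .
\]
Let $\Lambda$ be the likelihood ratio of $\beta$ against $b$ in the matched sample. With probability $1-o(1)$, all matched covariates have their coordinates in $T$ bounded by $\log m$, and the empirical second moment matrix of these coordinates is $\Id+o(1)$. On this event, $\beta^\top X_a$ and $b^\top X_a$ are uniformly $o(1)$. As $x,x'\to0$, the log-likelihood ratio of Bernoulli$(H(x))$ against Bernoulli$(H(x'))$ has, under the former, mean $(1+o(1))\cI_0(x-x')^2/2$ and variance $O((x-x')^2)$. Conditionally on such covariates, $\log\Lambda$ therefore has mean at most $(1-3\epsilon/4+o(1))\log p$ and variance $O(\log p)$. By Chebyshev's inequality,
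\begin{equation}\label{eq:zeta}
g_u(i,\beta)\le p^{1-\epsilon/2}g_u(i,b)+\Pb_\beta\big(\Lambda>p^{1-\epsilon/2}\big)\le\zeta ,
\end{equation}
where $\zeta>0$ tends to zero and does not depend on $u$, $T$, $i$ or $\beta$.

Choose the mesh so that $nkh\le\zeta$, and take the transversals $T_u$ from Lemma~\ref{lem:LLL}. Put $y(t)=\sum_u\psi_u(t)\one_{T_u}$ and $O_i=\{t:y_i(t)>1-2^{-k}\}$. Every $t$ lies in at least $j$ of these sets, so Lemma~\ref{lem:skel} gives a map $\gamma$. By Brouwer's theorem, there is $t$ such that $\beta=\tau\sqrt j\,\gamma(t)$ satisfies $\pi(\beta)=t$. The true law of the data at this $\beta$ is thus the one used in $\E_{\beta,t}$.

Some node $u$ has $\psi_u(t)\ge2^{-k}$. Then $t\in O_i$ implies $i\in T_u$, so that $\beta\in[0,\tau]^{T_u}$. By \eqref{eq:zeta}, $g_t(i,\beta)\le2\zeta$ for all $i\in T_u$. The triangle inequality on the coordinates in $T_u$ gives
\[
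\big(\E_\beta\norm{\hb-\beta}^2\big)^{1/2}\ge\tau\sqrt j-s\tau\sqrt{2\zeta}.
\]
The risk is therefore at least $(1-o(1))j\tau^2$.

\medskip\noindent\emph{Upper bound.} Use Proposition~\ref{prop:small}(iii) and Lemma~\ref{lem:realize} with $\delta=1/m$. From the unmatched proportions $\bar Y$, select a set $J$ with $|J|\le k$ such that $\{b\in\Theta_s:\norm{\pi(b)-\bar Y}_\infty\le\nu/2\}$ lies within $2/m$ of the vectors with at most $j$ nonzero coordinates outside $J$. As $n\to\infty$ with $m$ and $p$ fixed, $\beta$ belongs to this set with probability tending to one, uniformly in $\beta$. The estimator defined next has conditional risk bounded independently of $n$, so we may condition on unmatched data for which this occurs. There is then a set $J'$, $|J'|\le j$, such that the part of $\beta$ outside $J\cup J'$ has norm at most $2/m$. Put
\[
Z=\frac1{mH'(0)}\sum_{a=1}^m\{Y_a-H(0)\}X_a,\qquad\lambda^2=\frac{(2+\epsilon)\log p}{m\cI_0}.
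\]
Let $\hb_i=Z_i$ for $i\in J$, and $\hb_i=\operatorname{sign}(Z_i)(|Z_i|-\lambda)_+$ for $i\notin J$.

Gaussian integration by parts gives $\E Z=\beta\,\E H'(\beta^\top X)/H'(0)$. Since $H'$ is Lipschitz, $\norm{\E Z-\beta}\le C\norm\beta^2\le Cm^{-1/2}$. Moreover, $\operatorname{Var}Z_i=(1+o(1))/(m\cI_0)$, uniformly in $i$ and $\beta$. Hence each coordinate in $J$ contributes $O(1/m)$ to the risk, and each coordinate in $J'\setminus J$ contributes at most $\E(\lambda+|Z_i-\beta_i|)^2=(1+o(1))\lambda^2$.

For $i\notin J\cup J'$ we have $|\E Z_i|\le C/m$. The summands of $Z_i$ are dominated by a multiple of a Gaussian variable and $\lambda\to0$, so Bernstein's inequality gives $\Pb(|Z_i|>\lambda)\le p^{-1-\epsilon/2+o(1)}$. Every fixed moment of $\sqrt mZ_i$ is bounded. H\"older's inequality with a large exponent then gives $\E Z_i^21_{\{|Z_i|>\lambda\}}\le C/(mp)$. These coordinates contribute $O(1/m)$ in total, and the risk is at most $(1+o(1))j\lambda^2$. Letting $\epsilon\to0$ in both bounds completes the proof.
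\end{proof}

\section{Proof for randomly shifted populations}\label{app:shift}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
We show that linearly independent vectors are unlikely to share a fiber, as in the list decoding argument of \citet{ZP}. Discarding populations, we may assume that $k=\lceil(1+\eta)s\rceil\le2s$. Put $L=\lceil4/\eta\rceil$ and $\delta=m^{-1/2}$. The constants $C_2,C_3,C_4$ below depend only on $K$ and $\eta$.

Let $A$ have rows $a_1,\dots,a_k$. A $k\times s$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt s+x$ with probability at least $1-e^{-x^2/2}$. By a union bound over supports, the event
\[
\Omega=\big\{\norm{Ab}^2\le C_2s\log p\text{ for all }b\in\Theta_s\big\}
\]
has probability at least $1-1/p$. On $\Omega$ we also have $\norm{a_i}^2\le C_2sp\log p$.

Write $\pi_i(b)=\varphi_i(a_i^\top b,b)$, where $\varphi_i(x,b)=\E\tH_i(x+b^\top W_i)$, and put $\omega^2=2(L+1)C_2\log p/\eta$. For $b\in\Theta_s$, we have $|b^\top W_i|\le\sqrt{2K}$ with probability at least $1/2$. By (A3), we can therefore choose $C_3$ so that
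\begin{equation}\label{eq:slope}
\partial_x\varphi_i(x,b)\ge6p^{-C_3}\qquad\text{for }|x|\le\omega,\ b\in\Theta_s,
\end{equation}
and so that, on $\Omega$, every $\pi_i$ is $p^{C_3}$-Lipschitz.

Let $0<\nu\le\delta p^{-C_3}$ and $h=\nu p^{-C_3}$. Fix an $h$-net $\mathcal N\subset\Theta_s$ with $|\mathcal N|\le(3p/h)^s$. Call a tuple $b_0,\dots,b_L\in\mathcal N$ \emph{spread} if each $b_\ell$ with $\ell\ge1$ is at distance more than $\delta$ from the span of its predecessors. Say that it \emph{collides} if $\norm{\pi(b_\ell)-\pi(b_0)}_\infty\le3\nu$ for all $\ell$.

Fix a spread tuple. On $\Omega$, at most $(L+1)C_2s\log p/\omega^2=\eta s/2$ rows have $|a_i^\top b_\ell|>\omega$ for some $\ell$. If $\Omega$ occurs and the tuple collides, then at least $(1+\eta/2)s$ rows satisfy
\begin{equation}\label{eq:row}
|a_i^\top b_\ell|\le\omega\quad\text{and}\quad|\pi_i(b_\ell)-\pi_i(b_0)|\le3\nu\qquad\text{for all }1\le\ell\le L .
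\end{equation}
Given $a_i^\top b_0,\dots,a_i^\top b_{\ell-1}$, the variable $a_i^\top b_\ell$ is Gaussian with standard deviation more than $\delta$. By \eqref{eq:slope}, condition \eqref{eq:row} confines it to an interval of length at most $p^{C_3}\nu$. So each row satisfies \eqref{eq:row} with probability at most $(p^{C_3}\nu/\delta)^L$, independently of the other rows. The probability that $\Omega$ occurs and some spread tuple collides is thus at most
\[
2^{2s}\Big(\frac{3p^{C_3+1}}{\nu}\Big)^{(L+1)s}\Big(\frac{p^{C_3}\nu}{\delta}\Big)^{L(1+\eta/2)s}\le\big(p^{C_4}\nu\,\delta^{-2L}\big)^s ,
\]
where we used $L\eta/2-1\ge1$, and where we may take $C_4\ge C_3$. With $\nu=m^{-L}p^{-C_4-1}$, this is at most $1/p$.

Suppose now that $\Omega$ occurs and no spread tuple collides. Let $U\subseteq\Theta_s$ be such that $\pi(U)$ has $\ell_\infty$-diameter at most $\nu$, and let $U'$ be the set of net points within $h$ of $U$. Then $\pi(U')$ has diameter at most $3\nu$, so $U'$ contains no spread tuple. Choosing points greedily shows that $U'$ lies within $\delta$ of a subspace of dimension at most $L$. Hence $U$ lies within $2\delta$ of this subspace. Lemma~\ref{lem:upper}, with $N=1$ and $D=L$, bounds the risk by
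\[
C\Big\{\frac{L+4}m+2p^{C_4+5/2}\,m^Ln^{-1/2}\Big\}.
\]
This is at most a constant times $1/(\eta m)$ when $n\ge(mp)^{C'}$ and $C'$ is large enough.
\end{proof}

\end{document}
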